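# Lower bounds for exact nuclear discrepancy minimization with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-shot batch active learner fixes all $n$ queries before it sees a label. Viering, Krijthe and Loog (2019) select the batch by minimizing the Discrepancy, the maximum mean discrepancy (MMD) or the nuclear discrepancy (ND). They optimize greedily and measure the squared loss, and they raise global optimization and the zero-one loss as extensions. We prove limits on both extensions for the Gaussian kernel. For one-dimensional Gaussian data and an infinite pool, every global minimizer of each criterion spends its $n$ labels on only $\Theta(\log n)$ distinct points. Under the Gaussian process prior it then needs exponentially more labels than random sampling, for both losses. For Gaussian mixtures in any fixed dimension, two polynomial classifiers of degree $O(\log n)$ agree on the whole minimizing batch and disagree on 99% of the data. These zero-one results also hold, with high probability, for pools of size $n^{O(\log\log n)}$. Finally, for data on a bounded interval with a density bounded below on a subinterval, a small ND of $\varepsilon$ guarantees zero-one loss $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ under the same prior. Every local minimizer has loss of exactly this order. The lower bounds do not cover greedy selection.

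**Keywords** Active learning · Nuclear discrepancy · Maximum mean discrepancy · Lower bounds

## 1 Introduction

Active learning tries to save labels by choosing which examples to annotate. When all queries must be chosen at once, a natural strategy is to make the batch resemble the unlabeled pool. Viering et al. (2019) showed that three measures of resemblance are norms of one operator, the difference between the second moments of the pool and the batch in feature space. The Discrepancy is its operator norm, the MMD its Frobenius norm, and the ND its nuclear norm. Each gives a generalization bound for the squared loss, and each defines an active learner that minimizes this bound.

Their experiments use a greedy approximation to the minimizer, and usually it beats random sampling. Their discussion raises two further steps: optimizing the whole batch globally, and extending the ND to the zero-one loss. One would hope that a smaller value of the bound gives a better batch.

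We show that exact minimization can be exponentially worse than random sampling. No adversarial pool is needed, since the standard normal distribution is already an example, at every bandwidth. The minimizer places its queries on top of each other, and squaring the budget increases the number of distinct queries by only a constant factor.

The cause is the combination of equal weights and a very smooth kernel. Points of weight $1/n$ cannot imitate a Gaussian tail, so the criterion stays above a power of $1/n$. A witness function detects the remaining error. At a minimizer, every query is a critical point of this witness. For the Gaussian kernel, a witness that detects an error of this size has only $O(\log n)$ critical points in the range of the batch.

### 1.1 Overview and contributions

Section 2 reviews earlier work and Sect. 3 fixes notation. Section 4 treats Gaussian mixtures, and Sect. 5 relates the criteria to the zero-one loss on an interval. Sections 6 and 7 discuss the results and conclude. The Appendix contains the background results and all proofs. For the Gaussian kernel and each of the three criteria, we prove the following.

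1. For Gaussian mixtures in any fixed dimension, a minimizing batch cannot distinguish two nearly opposite polynomial classifiers of degree $O(\log n)$.
2. For Gaussian mixtures on the line, a minimizing batch has $\Theta(\log n)$ distinct points. Under the Gaussian process prior, its label complexity is exponentially worse than that of random sampling.
3. On a bounded interval, for a density bounded below on a subinterval, a small criterion bounds the zero-one loss under that prior. The bound is tight up to a constant at every local minimizer.

**Table 1** Summary for an infinite pool. The losses are averaged over the Gaussian process prior and use the best predictor given the labels.

| Data | Quantity | Minimizing batch | Random batch |
|---|---|---|---|
| Gaussian mixture on $\mathbb R^d$ | Largest disagreement of two classifiers of degree $C_\delta\log n$ that agree on the batch | $\ge 1-\delta$ | $O(\log^{d+1}n/n)$ |
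| Gaussian mixture on $\mathbb R$ | Distinct queries | $\Theta(\log n)$ | $n$ |
| | Squared loss | $n^{-\Theta(1)}$ | $e^{-\Omega(n)}$ |
| | Zero-one loss | $\Omega(1/\log n)$ | $O(\sqrt{\log n}/n)$ |
| Uniform on an interval | Distinct queries | $\Theta(\sqrt n)$ | $n$ |
| | Zero-one loss | $\Theta(1/\sqrt n)$ | $O(1/n)$ |

## 2 Related work

Chattopadhyay et al. (2012) used the MMD to select batches, and Mansour et al. (2009) introduced the Discrepancy. Viering et al. (2019) compared the two and proposed the ND. Active learners have been observed to lose to random sampling (Loog and Yang 2016), and model misspecification is a common explanation. Our examples involve no misspecification.

Work on MMD quantization mostly asks how small the MMD can be made (Xu et al. 2022; Dwivedi and Mackey 2024; Carrell et al. 2025). With free weights, the error for Gaussian data decays exponentially in $n^{1/d}$ (Karvonen et al. 2021). Closest to our setting, Chen et al. (2026) study stationary points of the MMD with equal weights. They use the vanishing gradient of the witness to prove fast integration rates, and they show that such points become dense when the MMD tends to zero. We start from the same condition and extend it to the two nonsmooth criteria. For normal data on the line, our results show that minimizers become dense only at a logarithmic rate.

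Repeated nodes are familiar from equal-weight polynomial quadrature. Bernstein (1937) showed that degree $m$ on an interval takes order $m^2$ nodes. Anderson and Gautschi (1975) found that algebraically optimal rules typically have multiple nodes. That is the polynomial precedent for the collapse studied here. We use the existence theorems of Kane (2015), and our estimate for uniform data is a robust version of the argument in his Proposition 19.

Counting atoms through the zeros of an analytic optimality certificate is also an established idea. Dytso et al. (2020) use it for capacity-achieving inputs. Polyanskiy and Wu (2020) use it to show that the nonparametric maximum likelihood estimator of a subgaussian mixing distribution has $O(\log n)$ atoms. Those problems optimize over measures with free weights. In our problem free weights would allow zero error, and the certificate comes from the equal-weight constraint. Our upper bounds on the zero-one loss use standard deconvolution and moment arguments (Nguyen 2013; Wu and Yang 2020).

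To our knowledge, the collapse of these kernel minimizers and the resulting lower bounds for learning are new.

## 3 Setting and notation

We use the Gaussian kernel. After rescaling the data, it is $K(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $z(x)=K(x,\cdot)$ its feature map. The data distribution $P$ lives on an input space $\mathcal X$, which is $\mathbb R^d$ in Sect. 4 and a compact interval in Sect. 5.

A batch is a tuple $X=(x_1,\dots,x_n)\in\mathcal X^n$. It has empirical distribution $Q_X$ and $\#X$ distinct points. Put

$$\Sigma_P=\int z(x)\otimes z(x)\,dP(x),\qquad D_p(P,Q)=\|\Sigma_P-\Sigma_Q\|_p ,$$

where $\|\cdot\|_p$ is the $\ell_p$ norm of the eigenvalues. Up to a common constant factor, $D_\infty\le D_2\le D_1$ are the Discrepancy, the MMD with kernel $K^2$, and the ND of Viering et al. (2019). All our results hold for each $p\in\{1,2,\infty\}$.

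We write $M=\Sigma_P-\Sigma_{Q_X}$, $D_p(X)=\|M\|_p$ and $D_p^*=\inf_{X\in\mathcal X^n}D_p(X)$. A batch is *$\eta$-optimal* if $D_p(X)\le D_p^*+\eta$, and *optimal* if this holds with $\eta=0$. Optimal batches correspond to an infinite pool. Section 4.4 treats finite pools.

For average-case losses, the target $f$ is a centered Gaussian process with covariance $K$. This is the counterpart of the isotropic distribution that motivates the ND. A function drawn uniformly from a ball in the span of a finite pool has, on that pool, the law of a positive random multiple of $f$. Define

$$\mathcal E_{\rm sq}(X)=\inf_h\mathbb E\int(h-f)^2\,dP,\qquad \mathcal E_{01}(X)=\inf_h\mathbb E\,P(h\ne\operatorname{sign}f).$$

In the first infimum $h$ is any predictor computed from the values $f(x_i)$. In the second it is computed from their signs. Lower bounds on these quantities therefore apply to every way of training a model.

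A *Gaussian mixture* is a finite mixture of nondegenerate normal distributions, possibly with one component. We write $B_R$ for the closed ball of radius $R$ around the origin. Constants $c,C>0$ may change from line to line. They, and the threshold in "large $n$", depend only on the rescaled $P$ and $\mathcal X$.

## 4 Analysis of minimizing batches

### 4.1 The witness function

A *witness* is a function $w(x)=\langle z(x),Sz(x)\rangle$, where $S$ is self-adjoint with operator norm at most 1. Thus $|w|\le1$, and $D_1(P,Q)$ is the supremum of $\int w\,d(P-Q)$ over witnesses.

**Lemma 1** (Smoothness) *Let $w$ be a witness and let $e,v$ be unit vectors. For $g=w$ and for $g=\partial_ew$,*

$$\frac{|\partial_v^kg(x)|}{k!}\le\Big(\frac{17}{\sqrt k}\Big)^k\qquad\text{for all }x\text{ and }k\ge1 .$$

The Discrepancy and the ND need not be differentiable. Even so, one witness certifies optimality at all queries simultaneously.

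**Lemma 2** (Queries are critical points) *Suppose that either $\mathcal X=\mathbb R^d$ and $X$ is $\eta$-optimal, or $X$ is a local minimizer of $D_p$ on $\mathcal X^n$ and $\eta=0$. Then there is a witness $w$ such that*

$$\int w\,d(P-Q_X)\ge D_p(X)-\eta,\qquad|\nabla w(x_i)|^2\le12n\eta$$

*for every $x_i$ in the interior of $\mathcal X$.*

To apply this to Gaussian mixtures we need only crude estimates of the optimum.

**Lemma 3** (Size of the optimum) *For a Gaussian mixture and large $n$, we have $n^{-C}\le D_p^*\le1/(8n)$. Every batch with $D_p(X)\le1/(4n)$ lies in $B_{C\sqrt{\log n}}$. In particular, optimal batches exist.*

### 4.2 Arbitrary dimension

Let $k_n=\lceil C_0\log n\rceil$, where $C_0$ is a constant depending on $P$ that is fixed in Appendix B.3.

**Theorem 1** (Separation from the data) *Let $P$ be a Gaussian mixture on $\mathbb R^d$, let $n$ be large, and let $k\ge k_n$ be an integer. For every $k^{-12k}$-optimal batch $X$ there is a polynomial $q$ of degree at most $2k$ with*

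$$q(x_i)<0\ \text{ for all }i,\qquad P(q\le0)\le C\sqrt{\frac{\log n}{k}} .$$

The polynomial is built from a Taylor approximation of a derivative of the witness. That derivative nearly vanishes on the batch, but it cannot be equally small on much of the data.

For every polynomial $q$, the function $q(x)e^{-|x|^2/2}$ belongs to $\mathcal H$, and it can be scaled into any ball around the origin. So the classifiers below belong to the model class.

**Corollary 1** (Worst-case zero-one loss) *Let $P$ be a Gaussian mixture on $\mathbb R^d$ and fix $\delta\in(0,1)$. For large $n$ and every optimal batch, there are two signs of polynomials of degree at most $C\delta^{-2}\log n$ that agree on the batch and disagree with $P$-probability at least $1-\delta$. Any learner using this batch has expected zero-one loss at least $(1-\delta)/2$ on one of these targets.*

### 4.3 One dimension

On the line the collapse can be counted, and it affects the average-case losses.

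**Theorem 2** (Collapse on the line) *Let $P$ be a Gaussian mixture on $\mathbb R$. For large $n$, every optimal batch satisfies*

1. $c\log n\le\#X\le C\log n$;
2. $n^{-C}\le\mathcal E_{\rm sq}(X)\le C\log n/n$;
3. $c/\log n\le\mathcal E_{01}(X)\le C/\sqrt{\log n}$.

*Part 3 also holds for every $k_n^{-12k_n}$-optimal batch.*

The following estimates for random sampling are routine, and we include them for comparison.

**Proposition 1** (Random sampling) *Let $X$ consist of $n\ge2$ independent draws from a Gaussian mixture on $\mathbb R^d$, and let $k\ge1$. With probability at least $1-1/n$, any two signs of polynomials of degree at most $k$ that agree on $X$ disagree with $P$-probability at most $Ck^d\log n/n$. If $d=1$, then*

$$\mathbb E\,\mathcal E_{\rm sq}(X)\le Ce^{-cn},\qquad\mathbb E\,\mathcal E_{01}(X)\le C\sqrt{\log n}/n .$$

*For the uniform distribution on an interval, $\mathbb E\,\mathcal E_{01}(X)\le C/n$.*

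Consider normal data on the line and a small target loss $\delta$. For the squared loss, an optimal batch needs at least $\delta^{-c}$ labels, while a random batch needs $O(\log(1/\delta))$. For the zero-one loss, the corresponding numbers are $e^{c/\delta}$ and $O(\delta^{-1}\sqrt{\log(1/\delta)})$.

### 4.4 Finite pools

The learners of Viering et al. choose $n$ distinct points from a pool and compare them with the pool's empirical distribution $\hat P$.

**Proposition 2** (Finite pools) *Let $P$ be a Gaussian mixture on $\mathbb R^d$, let $n$ be large, and let $k\ge k_n$. Draw a pool of $N\ge k^{48dk}$ independent points. With probability at least $1-CN^{-1/4}$, every $n$-point subset that minimizes $D_p(\hat P,Q_X)$ is $N^{-1/(4d)}$-optimal, and hence $k^{-12k}$-optimal.*

Thus Corollary 1 and part 3 of Theorem 2 hold for exact pool-based minimization once $N\ge n^{C\log\log n}$. For the corollary, this constant also depends on $\delta$.

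The squared loss needs a different statement, because exact interpolation can extract information from arbitrarily close points. Fix a large $n$ and any regularization parameter $\mu>0$. The expected squared loss of kernel regularized least squares is continuous in $X$ and is at least $\mathcal E_{\rm sq}(X)$. By Proposition 2 and compactness, the selected batch approaches the set of optimal batches as $N\to\infty$. For $d=1$, this loss is therefore at least $n^{-C}/2$ with probability tending to one, where $C$ does not depend on $\mu$.

## 5 Nuclear discrepancy and the zero-one loss

We now determine how much the value of a criterion says about classification on a bounded interval. For small $\varepsilon>0$, put

$$\omega(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .$$

**Theorem 3** (Sharp zero-one bound) *Let $\mathcal X=[-R,R]$, and suppose that $P$ dominates a positive multiple of Lebesgue measure on some subinterval. There is $\varepsilon_0>0$ such that the following holds for every $n$ and every batch with $\varepsilon=D_p(X)\le\varepsilon_0$.*

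1. *$\mathcal E_{01}(X)\le C\omega(\varepsilon)$.*
2. *If $X$ is a local minimizer of $D_p$ on $\mathcal X^n$, then $\mathcal E_{01}(X)\ge c\,\omega(\varepsilon)$ and $c/\omega(\varepsilon)\le\#X\le C/\omega(\varepsilon)$.*

So the ND does give a zero-one guarantee in this setting, but only a logarithmic one. Its order cannot be improved for any such distribution, even if we consider only the batches that minimization produces.

**Corollary 2** (Uniform data) *Let $P$ be uniform on $\mathcal X=[-R,R]$. For large $n$, every optimal batch has $\#X=\Theta(\sqrt n)$ and $\mathcal E_{01}(X)=\Theta(1/\sqrt n)$.*

Even for uniform data, therefore, exact minimization needs order $\delta^{-2}$ labels for zero-one loss $\delta$. Random sampling needs $O(\delta^{-1})$.

## 6 Discussion

Viering et al. found that a tighter bound need not give a better active learner. Our results show that the exact minimizer of a given bound need not be a good active learner either. Changing the norm does not help, since the same proof applies to all three.

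This does not contradict their experiments. Those use greedy selection and at most 50 labels, whereas our statements concern exact or nearly exact minimization at large budgets. The results do show that replacing the greedy procedure by global optimization cannot give a general guarantee of doing as well as random sampling.

Some questions remain. We do not close the gap between $1/\log n$ and $1/\sqrt{\log n}$ in Theorem 2. For $d\ge2$, our lower bound is over worst-case targets and is not an average over the prior. We also do not treat pools of polynomial size or kernels of finite smoothness.

## 7 Conclusion

With the Gaussian kernel, the exact minimizers of the Discrepancy, the MMD and the ND can waste almost all their labels. For normal data on the line and an infinite pool, they query $\Theta(\log n)$ distinct points and need exponentially more labels than random sampling. A worst-case version of this failure holds for Gaussian mixtures in every fixed dimension. On an interval, under the assumptions of Theorem 3, the criterion determines the zero-one loss of each local minimizer up to a constant factor.

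# Appendix

## A Background theory

### A.1 Polynomials

Let $t$ be a polynomial of degree at most $k$, with $k\ge1$. We use the following classical facts. Those without a separate reference can be found in DeVore and Lorentz (1993).

* **Remez inequality** (Brudnyi and Ganzburg 1973). For a convex body $B\subset\mathbb R^d$ and a subset $E$ of positive volume, $\sup_B|t|\le(4d|B|/|E|)^k\sup_E|t|$.
* **Chebyshev's growth bound**, applied on lines through the origin. For $R\ge r$, $\sup_{B_R}|t|\le(2R/r)^k\sup_{B_r}|t|$.
* **Markov inequalities.** We have $\sup_{B_1}|\nabla t|\le k^2\sup_{B_1}|t|$ (Kellogg 1928). Hence, on any ellipsoid, the maximum of $|t|$ is at most $C_dk^{2d}$ times its average. On $[-1,1]$, $\int|t'|\le Ck^2\int|t|$ (Hille et al. 1937).
* **Coefficients.** If $|t|\le1$ on $[-R,R]$, the absolute values of its coefficients sum to at most $C_R^k$.
* **Jackson's theorem.** A 1-Lipschitz function on $[-R,R]$ is uniformly within $CR/k$ of a polynomial of degree at most $k$.
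* **Interpolation.** The polynomial of degree less than $k$ that interpolates $g$ at distinct points $y_1,\dots,y_k$ differs from $g(x)$ by at most
$$\frac{\sup|g^{(k)}|}{k!}\prod_{j=1}^k|x-y_j| .\tag{1}$$
Pairing with unit vectors gives the same bound for functions with values in $\mathcal H$.

### A.2 Equal-weight quadrature

Let $\mu$ be a Borel probability measure on a compact path-connected set $E$. Let $W$ be a finite-dimensional space of continuous functions that properly contains the constants. An *$n$-point rule* is a tuple in $E^n$ whose empirical distribution integrates $W$ as $\mu$ does. Kane (2015, Theorem 4 and Proposition 20 of the arXiv version) proves the following.

* If $\max g\le B\int g\,d\mu$ for all nonnegative $g\in W$, an $n$-point rule exists for every $n>B\dim W$.
* If $E$ is an interval and every nonnegative $g\in W$ has total variation at most $B\int g\,d\mu$, an $n$-point rule exists for every $n>B/2$.

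### A.3 The Gaussian kernel

For $d=1$, the functions $u_j(x)=x^je^{-x^2/2}/\sqrt{j!}$ form an orthonormal basis of $\mathcal H$. Their tensor products do so for general $d$ (Steinwart et al. 2006).

For a normal distribution on the line, the eigenvalues of $\Sigma_P$ form a geometric sequence (Rasmussen and Williams 2006, Sect. 4.3.1). In higher dimension they are products of such sequences. By Weyl's inequalities, the ordered eigenvalues $\lambda_j$ of $\Sigma_P$ for a Gaussian mixture therefore satisfy

$$\sum_j\sqrt{\lambda_j}<\infty,\qquad\text{and for }d=1,\qquad e^{-Cj}\le\lambda_j\le Ce^{-cj}.\tag{2}$$

The signs of $f(x)$ and $f(y)$ differ with probability $\arccos K(x,y)/\pi\le|x-y|/\pi$. Predicting the label of the nearest query gives

$$\mathcal E_{01}(X)\le\int\min\{1,\operatorname{dist}(x,X)\}\,dP(x).\tag{3}$$

## B Proofs

### B.1 The witness function (Lemmas 1 and 2)

**Proof of Lemma 1** We have $K(x,y)=\mathbb E\cos\langle\xi,x-y\rangle$ with $\xi\sim N(0,I)$. For unit vectors $v_1,\dots,v_j$, Hölder's inequality gives

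$$\|\partial_{v_1}\cdots\partial_{v_j}z(x)\|^2=\mathbb E\prod_{i=1}^j\langle\xi,v_i\rangle^2\le(2j-1)!!\le2^jj! .\tag{4}$$

By the Leibniz rule and Cauchy–Schwarz, a derivative of $w$ of order $m$ in unit directions has absolute value at most

$$2^{m/2}\sqrt{m!}\sum_{j=0}^m\binom mj^{1/2}\le2^m\sqrt{(m+1)!}.$$

For $m\le k+1$, division by $k!$ gives at most $2\sqrt{(k+1)(k+2)}\,2^k/\sqrt{k!}$. Now use $2\sqrt{(k+1)(k+2)}\le5^k$, $k!\ge(k/e)^k$ and $10\sqrt e<17$. $\square$

Taylor expansion of the witnesses yields a consequence that we use twice. If $P'$ and $Q$ are supported in $B_R$ and have equal moments of all degrees less than $k$, then

$$D_1(P',Q)\le2\big(17R/\sqrt k\big)^k.\tag{5}$$

**Proof of Lemma 2** Let $V=(v_i)$ range over displacements of the interior points of the batch. Set

$$JV=\frac1n\sum_i\partial_{v_i}(z\otimes z)(x_i),\qquad\rho(V)=\frac3n\sum_i|v_i|^2 .$$

By (4), $\|\partial_v^2(z\otimes z)\|_1\le(2\sqrt3+2)|v|^2\le6|v|^2$. Taylor's theorem gives

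$$D_p(X+V)\le F(V):=\|M-JV\|_p+\rho(V).$$

In the first case of the lemma, $F\ge D_p(X)-\eta$ everywhere. In the second case the convex function $F$ has a local minimum at $0$, so the same inequality holds everywhere.

Let $V^*$ minimize $F$. The subgradient optimality condition provides a linear functional $\ell$ on the self-adjoint trace-class operators such that

$$|\ell(A)|\le\|A\|_p\ \text{ for all }A,\qquad\ell(M-JV^*)=\|M-JV^*\|_p,$$

and such that $V^*$ also minimizes $\ell(M-JV)+\rho(V)$. Hence

$$\ell(M)-\ell(JV)+\rho(V)\ge D_p(X)-\eta\qquad\text{for all }V.$$

Since $\|A\|_p\le\|A\|_1$, we can write $\ell(A)=\operatorname{tr}(SA)$ with $S$ self-adjoint and $\|S\|\le1$. Let $w$ be the corresponding witness.

Taking $V=0$ proves the first claim. Taking $v_i=\nabla w(x_i)/6$ and using $\ell(M)\le D_p(X)$ gives $\sum_i|\nabla w(x_i)|^2/(12n)\le\eta$. $\square$

### B.2 Size of the optimum (Lemma 3)

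**Location and lower bound.** Put $\psi_P(y)=\int e^{-|x-y|^2}dP(x)$, and define $\psi_X$ in the same way from $Q_X$. Then

$$|\psi_P(y)-\psi_X(y)|=|\langle z(y),Mz(y)\rangle|\le D_\infty(X).$$

For a component $N(m,\Gamma)$, the integral equals

$$\det(I+2\Gamma)^{-1/2}\exp\big(-(y-m)^T(I+2\Gamma)^{-1}(y-m)\big).$$

Since $\Gamma$ is positive definite, there is $a<1$ with $ce^{-a|y|^2}\le\psi_P(y)\le Ce^{-c|y|^2}$.

Choose $R_0=C\sqrt{\log n}$ so that $\psi_P\le1/(2n)$ outside $B_{R_0}$. We always have $\psi_X(x_i)\ge1/n$. So a batch with a point outside this ball has $D_\infty(X)\ge1/(2n)$. This proves the claim about location.

Suppose instead that the batch lies in $B_{R_0}$. Fix $A>1$ with $(A-1)^2>aA^2$, and take $|y|=AR_0$. For large $n$,

$$D_\infty(X)\ge ce^{-aA^2R_0^2}-e^{-(A-1)^2R_0^2}\ge n^{-C}.$$

**Upper bound.** We show that $D_1^*=o(1/n)$. We first replace $P$ by a compactly supported distribution, and then discretize it. Set

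$$b=6d+1,\qquad r=2b+d,\qquad T=\log n-b\log\log n .$$

Write a draw from one component as $m+\sqrt{2s}\,\Gamma^{1/2}\theta$. Here $\theta$ is uniform on the unit sphere, and $s$ is independent with density proportional to $s^{d/2-1}e^{-s}$. The event $s>T$ has probability of order $T^{d/2-1}e^{-T}$. Conditional on this event, every moment of $\tau=s-T$ converges to the corresponding moment of the standard exponential law.

The exponential mean of $(\tau,\dots,\tau^r)$ lies in the interior of the convex hull of this curve over $[0,\infty)$. Otherwise a nonzero polynomial that is nonnegative on $[0,\infty)$ would have mean at most zero. The mean is therefore interior to the hull over some finite interval $[0,A']$.

It follows that, for large $T$, some probability law on $[0,A']$ has the same first $r$ moments as $\tau$ and dominates a fixed positive multiple of the uniform law. To obtain it, subtract a small fixed multiple of the uniform moment vector, renormalize, and represent the result in the hull. Replace the conditional law of $\tau$ by this law in every component, and call the resulting mixture $P'$.

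For $j\ge1$ and $\tau\ge0$, the $j$th derivative of $\sqrt{2(T+\tau)}$ is $O(T^{-j/2})$. By the chain rule and Lemma 1, the derivative of order $r+1$ of

$$\tau\longmapsto w\big(m+\sqrt{2(T+\tau)}\,\Gamma^{1/2}\theta\big)$$

is $O(T^{-(r+1)/2})$, uniformly over witnesses $w$ and directions $\theta$. Both laws of $\tau$ have bounded moments of order $r+1$. Taylor expansion at $\tau=0$ now gives

$$D_1(P,P')\le CT^{d/2-1-(r+1)/2}e^{-T}\le\frac{C}{n(\log n)^{3/2}} .$$

The support of $P'$ is a union of ellipsoids, one for each component. For large $n$ they all contain $B_1$, so their union is path-connected. They all lie in $B_{C\sqrt{\log n}}$. On each of them, $P'$ dominates $ce^{-T}$ times Lebesgue measure, and hence $ce^{-T}$ times the uniform probability measure.

Let $W$ consist of the polynomials of degree at most $k=\lceil\log^2n\rceil$. By the Markov inequality, the first result of Appendix A.2 applies with $B=Ck^{2d}e^T$. Moreover,

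$$B\dim W\le Ck^{3d}e^T\le Cn/\log n<n .$$

So there is an $n$-point rule $X$ for $P'$. By (5), $D_1(P',Q_X)\le2(C/\sqrt{\log n})^k=o(1/n)$. The triangle inequality finishes the upper bound. Optimal batches exist by continuity and compactness. $\square$

### B.3 Separation from the data (Theorem 1 and Corollary 1)

We first combine the three lemmas.

**Lemma 4** *Let $P$ be a Gaussian mixture. There are constants $C_0,C_1$ such that the following holds for large $n$, $R=C_1\sqrt{\log n}$ and every integer $k\ge C_0\log n$. We have $1\le R\le\sqrt k/68$, and every $k^{-12k}$-optimal batch lies in $B_R$. For each such batch there are a witness $w$, a unit vector $e$ and a point $x_0\in B_R$ such that $g=\partial_ew$ satisfies*

$$|g(x_0)|\ge4\cdot2^{-k},\qquad|g(x_i)|\le k^{-5k}\quad(1\le i\le n).$$

*For an optimal batch we can take $g(x_i)=0$ for all $i\ge1$.*

**Proof** By Lemma 3, we can choose $C_1$ so that $P(B_R^c)\le D_p^*/8$ and $B_R$ contains every batch with $D_p(X)\le1/(4n)$. For large $n$ and $k\ge\log n$, we have $k^{-12k}\le D_p^*/2$ and $\sqrt{12n}\le k^k$. Thus the batch lies in $B_R$.

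Lemma 2 gives a witness with the required bound at the queries and with $\int w\,d(P-Q_X)\ge D_p^*/2$. For an optimal batch we apply it with $\eta=0$. Since $|w|\le1$,

$$\max_{B_R}w-\min_{B_R}w\ge D_p^*/2-2P(B_R^c)\ge D_p^*/4 .$$

Some directional derivative in $B_R$ therefore has size at least $D_p^*/(8R)\ge n^{-C}$. Choose $C_0\ge1$ large enough that this is at least $4\cdot2^{-k}$ and that $R\le\sqrt k/68$. $\square$

**Proof of Theorem 1** Take $g$ from Lemma 4, and let $t$ be its Taylor polynomial of degree $k-1$ at the origin. By Lemma 1,

$$|g(x)-t(x)|\le\big(17|x|/\sqrt k\big)^k .$$

Hence $|t(x_0)|\ge2^{-k}$ and $|t(x_i)|\le k^{-k/2}\big(1+(17|x_i|)^k\big)$. Define

$$q(x)=t(x)^2-\Big(\frac{600(1+|x|^2)}{k}\Big)^k .$$

Since $t(x_i)^2\le2\big(289(1+|x_i|^2)/k\big)^k$, the polynomial $q$ is negative on the batch.

Let $E=\{q\le0\}$ and $r\ge1$. On $E\cap B_r$ we have $|t|\le(35r/\sqrt k)^k$. The value at $x_0$, together with Chebyshev's growth bound when $r<R$, gives

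$$\sup_{B_r}|t|\ge\Big(\frac{r}{4\max\{r,R\}}\Big)^k .$$

The Remez inequality then yields

$$|E\cap B_r|\le\frac{560\,d\max\{r,R\}}{\sqrt k}\,|B_r|\le\frac{CR}{\sqrt k}\,r^{d+1}.$$

On $\{|x|\ge r-1\}$, the density of $P$ is at most $Ce^{-c(r-1)^2}$. Summing over shells gives

$$P(E)\le\frac{CR}{\sqrt k}\sum_{r=1}^\infty r^{d+1}e^{-c(r-1)^2}\le C\sqrt{\frac{\log n}{k}} .\qquad\square$$

**Proof of Corollary 1** Apply Theorem 1 with $k=\lceil C\delta^{-2}\log n\rceil$ for a sufficiently large $C$. The targets $-1$ and $\operatorname{sign}q$ give the learner identical labels. They disagree with probability at least $1-\delta$, so the two expected losses sum to at least $1-\delta$. $\square$

### B.4 Collapse on the line (Theorem 2)

The following lemma converts a small number of clusters into classification error.

**Lemma 5** *Suppose that $P$ dominates a positive multiple of Lebesgue measure on a bounded interval $U\subset\mathbb R$. For all sufficiently large $k$, every batch covered by $k$ intervals of length at most $2k^{-4}$ has $\mathcal E_{01}(X)\ge c/k$. In particular, every batch has $\mathcal E_{01}(X)\ge c/\#X$.*

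**Proof** Put $h=|U|/(8k)$. For large $k$, the points $x\in U$ with $\operatorname{dist}(x,X)\ge h$ make up at least half of $U$. It suffices to show that the probability of an error at each such $x$ is at least $c/k$.

Write $f(y)=K(x,y)f(x)+r(y)$. The Gaussian process $r$ is independent of $f(x)$ and has smooth paths. It satisfies

$$r(x)=0,\qquad r'(x)\sim N(0,1),\qquad\operatorname{Var}r(y)=1-e^{-(x-y)^2},\qquad\operatorname{Var}r'(y)\le1 .$$

Since $r'(x)\ne0$ almost surely, there is an absolute constant $a>0$ such that, with probability at least $3/4$,

$$|r(y)|\ge a|y-x|\qquad\text{whenever }|y-x|\le a .$$

Let $t=\gamma/k$, where $0<\gamma<a|U|/8$. On the displayed event, $|r(x_i)|>t$ at all queries within distance $a$ of $x$.

Next consider a covering interval $I$ that contains a query $y$ with $|y-x|>a$. The density of $r(y)$ is bounded by an absolute constant, so

$$\Pr\Big(\inf_I|r|\le t\Big)\le\Pr\big(|r(y)|\le2t\big)+\Pr\Big(\int_I|r'|>t\Big)\le Ct+\frac{2k^{-4}}{t}.$$

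The sum over these intervals is at most $C\gamma+2k^{-2}/\gamma$. This is at most $1/4$ if we first choose $\gamma$ small and then take $k$ large. With probability at least $1/2$, therefore, $|r(x_i)|>t$ for all $i$.

Intersect this event with the independent event $|f(x)|\le t$. On the intersection, replacing $f(x)$ by $-f(x)$ while keeping $r$ fixed preserves all observed labels and reverses the label at $x$. It also preserves the probability law. Every predictor thus errs at $x$ with probability at least $\frac14\Pr(|f(x)|\le t)\ge c/k$.

For the last assertion, take $k$ to be the larger of $\#X$ and the fixed threshold. $\square$

**Proof of Theorem 2** Apply Lemma 4 with $k=k_n$.

*Number of points and squared loss.* Suppose that an optimal batch has $k$ distinct points. They are zeros of $g$ in $[-R,R]$. By (1) and Lemma 1,

$$|g(x_0)|\le(34R/\sqrt k)^k\le2^{-k},$$

which contradicts Lemma 4. Thus $\#X<k_n$.

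Let $\Pi$ project onto the orthogonal complement of the vectors $z(x_i)$. Gaussian conditioning gives $\mathcal E_{\rm sq}(X)=\operatorname{tr}(\Pi\Sigma_P\Pi)$. The kernel of $\Pi$ has dimension at most $\#X$, so this trace is at least $\sum_{j>\#X}\lambda_j$.

Also $\Pi\Sigma_P\Pi=\Pi M\Pi$. Its $j$th eigenvalue is therefore at most $\min\{\lambda_j,D_\infty(X)\}$. Using (2) and Lemma 3,

$$e^{-C(\#X+1)}\le\mathcal E_{\rm sq}(X)\le\sum_j\min\{\lambda_j,1/n\}\le\frac{C\log n}{n}.$$

Together with $\#X<k_n$, this proves parts 1 and 2.

*Zero-one lower bound.* Let the batch be $k^{-12k}$-optimal. Suppose that it has $k$ points at pairwise distances at least $k^{-4}$. Interpolate $g$ at these points. Each Lagrange basis polynomial has absolute value at most $(2Rk^4)^{k-1}$ at $x_0$. Since $2R\le\sqrt k$, formula (1) gives

$$|g(x_0)|\le k\cdot k^{-5k}(2Rk^4)^{k-1}+2^{-k}\le k^{-k/2}+2^{-k}<4\cdot2^{-k},$$

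a contradiction. A maximal $k^{-4}$-separated subset of the batch thus has fewer than $k$ points. Intervals of radius $k^{-4}$ around them cover the batch, and Lemma 5 applies.

*Zero-one upper bound.* Put

$$\phi(x)=\min\{1,\operatorname{dist}(x,X),(\log n-|x|)_+\},\qquad\nu=P-Q_X .$$

The function $\phi$ is 1-Lipschitz, vanishes on the batch, and has $\|\phi\|_{L^2}\le\sqrt{2\log n}$. By (3), $\mathcal E_{01}(X)\le\int\phi\,d\nu+O(1/n)$.

Take a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$. Rescale it by $1/\Omega$ and convolve it with $\phi$. This changes $\phi$ by at most $C/\Omega$ and leaves only frequencies in $[-\Omega,\Omega]$. Since

$$D_2(X)^2=\frac1{2\sqrt\pi}\int|\hat\nu(\xi)|^2e^{-\xi^2/4}\,d\xi,$$

Plancherel's theorem and Cauchy–Schwarz give

$$\int\phi\,d\nu\le\frac C\Omega+C\sqrt{\log n}\;e^{\Omega^2/8}D_2(X).$$

Finally, $D_2(X)^2\le D_1(X)D_\infty(X)\le2D_p(X)\le1/n$. Take $\Omega=\sqrt{\log n}$. $\square$

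### B.5 Random sampling and finite pools (Propositions 1 and 2)

**Proof of Proposition 1** The disagreement sets of signs of polynomials of degree at most $k$ have VC dimension $O(k^d)$. For a class of VC dimension $v$, with probability at least $1-1/n$, a sample of size $n$ meets every member of probability greater than $Cv\log n/n$ (Blumer et al. 1989). This proves the first claim.

Now let $d=1$. Except with probability $Ce^{-cn}$, the batch has at least $m=\lceil cn\rceil$ distinct points in $[-1,1]$. Interpolate $z$ at $m$ of them. By (1) and (4), the distance from $z(x)$ to their span is at most $\big(3(|x|+1)/\sqrt m\big)^m$.

This is at most $2^{-m}$ when $|x|+1\le\sqrt m/6$. The remaining points have $P$-probability at most $Ce^{-cm}$, and the distance never exceeds 1. Integrating its square proves the bound on $\mathcal E_{\rm sq}$.

Let $p_j$ be the density of one mixture component. For $t\le1$, the interval of length $t$ that starts at $x$ and points towards that component's mean has $P$-probability at least $ctp_j(x)$. Hence

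$$\mathbb E\min\{1,\operatorname{dist}(x,X)\}\le\int_0^1e^{-cntp_j(x)}dt\le\min\Big\{1,\frac{C}{np_j(x)}\Big\}.$$

Integration against $p_j$ gives $C\sqrt{\log n}/n$. Sum over the components and use (3). The same calculation with a constant density gives $C/n$ for uniform data. $\square$

**Proof of Proposition 2** Let $e_j$ be the eigenvectors of $\Sigma_P$, and put $\Delta=\Sigma_P-\Sigma_{\hat P}$. Independence gives $\mathbb E\|\Delta e_j\|^2\le\lambda_j/N$. Since $\|\Delta\|_1\le\sum_j\|\Delta e_j\|$, equation (2) implies $\mathbb E\|\Delta\|_1\le C/\sqrt N$. So $\|\Delta\|_1\le N^{-1/4}/4$, except with probability $CN^{-1/4}$.

Fix an optimal batch and put $\rho=N^{-1/(2d)}$. By Lemma 3, the ball of radius $\rho$ around each of its points has probability at least $N^{-1/2}n^{-C}$. As $N$ grows faster than every power of $n$, the expected number of pool points in each ball is at least $N^{1/4}\ge2n$. By the Chernoff bound, all the balls contain at least $n$ pool points, except with probability $ne^{-N^{1/4}/8}\le N^{-1/4}$.

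We can then move the optimal batch onto $n$ distinct pool points, moving each point by at most $\rho$. By (4), this changes $D_p$ by at most $2\rho$. A pool minimizer is consequently $\eta$-optimal with

$$\eta=2\rho+2\|\Delta\|_1\le N^{-1/(4d)}.\qquad\square$$

### B.6 The sharp zero-one bound (Theorem 3 and Corollary 2)

In this subsection $\mathcal X=[-R,R]$ and $\nu=P-Q_X$.

**Lemma 6** *For all sufficiently large $m$, every polynomial $q$ of degree at most $m$ with $|q|\le1$ on $\mathcal X$ satisfies*

$$\Big|\int q\,d\nu\Big|\le m^{2m}D_\infty(X)+m^{-m/2}.$$

**Proof** The orthonormal basis of Appendix A.3 gives

$$\Big|\int x^je^{-x^2}d\nu\Big|=\sqrt{j!}\,|\langle u_j,Mu_0\rangle|\le\sqrt{j!}\,D_\infty(X).$$

For $j\le m$, expand $x^j=e^{-x^2}\sum_{l\ge0}x^{j+2l}/l!$. The terms with $l<m$ contribute at most $e\sqrt{(3m)!}\,D_\infty(X)$ to the integral. The other terms contribute at most $2R^{j+2m}/m!$, because $e^{-x^2}\sum_{l\ge m}x^{2l}/l!\le x^{2m}/m!$.

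Summing over the coefficients of $q$ gives at most $C^m\big((3m)^{3m/2}D_\infty(X)+1/m!\big)$. This implies the claim for large $m$. $\square$

**Proof of Theorem 3** Since $P\ne Q_X$, the Fourier formula for $D_2$ in Appendix B.4 shows that $\varepsilon>0$.

Approximate $\operatorname{dist}(\cdot,X)$ by Jackson's theorem. Equation (3) and Lemma 6 give

$$\mathcal E_{01}(X)\le C\big(1/m+m^{2m}\varepsilon\big).$$

Put $L=\log(1/\varepsilon)$ and $m=\lfloor L/(4\log L)\rfloor$. Then $m^{2m}\varepsilon\le\sqrt\varepsilon$, which proves part 1.

For part 2, take the witness of Lemma 2. Its oscillation on $\mathcal X$ is at least $\varepsilon$, so $\max_{\mathcal X}|w'|\ge\varepsilon/(2R)$. Its derivative vanishes at every interior query. If there are $k\ge1$ distinct interior queries, (1) and Lemma 1 give

$$\frac{\varepsilon}{2R}\le\Big(\frac{34R}{\sqrt k}\Big)^k .$$

Either $k\le(34R)^4$, or this implies $k\log k\le4\log(2R/\varepsilon)$. Counting the two endpoints as well, we obtain $\#X\le C/\omega(\varepsilon)$.

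By Lemma 5 and part 1,

$$c/\#X\le\mathcal E_{01}(X)\le C\omega(\varepsilon).$$

The two remaining claims follow. $\square$

**Proof of Corollary 2** By Theorem 3, it suffices to show that $\log(1/D_p^*)=\Theta(\sqrt n\log n)$.

The $L^1$ Markov inequality and the second result of Appendix A.2 give an $n$-point rule for polynomials of degree $\lfloor c\sqrt n\rfloor$. By (5), $D_p^*\le\exp(-c\sqrt n\log n)$.

For the lower bound, write $x=R\cos\theta$. Then $\theta$ has density $\frac12\sin\theta$ on $[0,\pi]$. The function

$$F_m=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^6$$

is a polynomial in $x$ of degree $3(m-1)$. It satisfies $0\le F_m\le\min\{1,(\pi/(m\theta))^6\}$, and $F_m\ge1/2$ for $\theta\le1/m$. Consequently,

$$cm^{-2}\le\int F_m\,dP\le Cm^{-2},\qquad\int(1-\cos\theta)F_m\,dP\le Cm^{-4}.$$

Choose $m=\lceil C\sqrt n\rceil$ so that $\int F_m\,dP\le1/(4n)$. If some query has $\theta\le1/m$, then $|\int F_m\,d\nu|\ge1/(4n)$.

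Otherwise, let $m'=Am$ for a large constant integer $A$, and put

$$q=\tfrac12\big(\cos\theta-\cos(1/m)\big)F_{m'} .$$

This polynomial is nonpositive on the batch, whereas

$$\int q\,dP\ge c\,m^{-2}m'^{-2}-Cm'^{-4}\ge cn^{-2}.$$

In both cases, a polynomial of degree at most $3Am=O(\sqrt n)$, bounded by 1 on $\mathcal X$, has integration error at least $cn^{-2}$. Lemma 6 gives $D_\infty(X)\ge\exp(-C\sqrt n\log n)$ for every batch. $\square$
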